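\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem*{problemMFT}{Problem MFT}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tr}{^{\intercal}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Decomposition Theorem for LQ Conditional McKean-Vlasov Control with Random Coefficients and Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
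We give a short, self-contained proof of the decomposition theorem of Hounkpe, Firoozi and Gao for linear-quadratic (LQ) conditional McKean-Vlasov control. In their model, two independent Wiener processes enter the dynamics additively, and all coefficients are adapted to one of them, the common noise. The matrix coefficients are bounded, the other data are square integrable, and the cost weights may be indefinite. The theorem says that the problem is solvable exactly when two auxiliary problems without mean-field terms in their dynamics and costs are solvable, and that optimal pairs add. We subtract the first auxiliary state from the McKean-Vlasov equation and show by Gronwall's inequality that the remaining mean-field term is zero. This single step gives existence, uniqueness and the decomposition of the state. Expanding one square then splits the cost.
\end{abstract}

\begin{keyword}
Conditional McKean-Vlasov control \sep Common noise \sep Decomposition theorem.
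\end{keyword}

\end{frontmatter}

\section{Introduction}

In a McKean-Vlasov control problem, the law of the controlled state enters the dynamics or the cost. Such problems describe a planner who steers a large population, and the law becomes a conditional one when all agents are exposed to a common noise \cite{CD}. The linear-quadratic (LQ) case has been solved by variational arguments \cite{Yong,Graber} and, for random coefficients and controls adapted to the common noise, by dynamic programming \cite{Pham}.

A recurring device in the LQ theory is to write the state as its mean plus a fluctuation. It appears in \cite{Yong}, in the work of Arabneydi and Mahajan on finite teams \cite{AM}, and in discrete-time mean-field control \cite[Section~6.1.1]{CL}. Mei, Wei and Yong \cite[Section~2]{MWY} develop it for conditional means and random coefficients. Hounkpe, Firoozi and Gao \cite{HFG} consider additive noise and coefficients adapted to the common noise. Their main result \cite[Theorem~1]{HFG} is that the control problem then splits into two independent LQ problems: one for the conditional mean, and one whose controls have conditional mean zero.

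In this paper, we give a simpler proof of that theorem, with the same boundedness and integrability hypotheses and, as in \cite{HFG}, no convexity assumption. The idea is to solve the first auxiliary equation beforehand and subtract its solution from the McKean-Vlasov equation. The common-noise integral cancels. What remains is the second auxiliary equation plus one mean-field term. With or without that term, every solution has conditional mean zero, so the term has no effect and the two equations have the same solutions.

By comparison, the proof in \cite{HFG} needs four separate statements about the dynamics. The McKean-Vlasov equation is well posed, which is quoted from \cite{Pham}. The second auxiliary state has conditional mean zero, which is stated without a separate proof. Sums of auxiliary pairs are admissible. Finally, every admissible pair splits, which is obtained by conditioning the McKean-Vlasov equation. The cost is then split by five identities. The argument in \cite{MWY}, written for a model with multiplicative noise, likewise starts from the well-posedness of the mean-field equation, projects that equation, and splits the cost term by term. Here one application of Gronwall's inequality yields all four statements, and one identity replaces the five. We use no existence or uniqueness theory for McKean-Vlasov equations, and we never condition an integral against the common noise.

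The theorem and the auxiliary problems are due to \cite{HFG}, and the orthogonality behind the cost identity is classical. We take from \cite{MWY} the device of conditioning on the whole path of the common noise. Checking that a candidate mean is the true mean is the usual consistency step in LQ mean field games. The closest instance we know is \cite[Lemma~3.2]{ZZY}, where, for deterministic coefficients, the candidate is inserted in the drift and then subtracted from the state. Our contribution is to run this check with the mean-field term left in the equation, so that it also proves uniqueness and makes the converse half of the decomposition automatic.

Section~\ref{sec:formulation} states the control problem. Section~\ref{sec:decomposition} introduces the auxiliary problems, identifies the state in Proposition~\ref{prop:state}, and deduces the main result, Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} concludes. The three elementary facts collected in Lemma~\ref{lem:standard} are proved in \ref{app:standard}.

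\section{Problem Formulation}\label{sec:formulation}

Fix $T>0$ and a complete probability space $(\Omega,\mathfrak{F},\mathbb{P})$ with a filtration $\F=(\F_t)_{t\in[0,T]}$ satisfying the usual conditions. Let $(W^0,W)$ be a standard two-dimensional $\F$-Wiener process, and let $\F^0$ be the augmented filtration of the common noise $W^0$. In \cite{HFG}, $\F$ is the augmented filtration of $(W^0,W)$. We allow a larger one, which leaves room for a random initial state.

For $\G\in\{\F,\F^0\}$, we write $L^2_\G$ and $L^\infty_\G$ for the $\G$-progressively measurable processes that are, respectively, square integrable and essentially bounded with respect to $dt\otimes d\mathbb{P}$. We write $\C_\G$ for the Banach space of continuous $\G$-adapted processes $h$ with $\E\sup_{t}|h_t|^2<\infty$. For $h\in L^2_\F$, the process $\E[h_t|\F^0_t]$ is always taken in its progressively measurable version, the optional projection \cite[Section~IV.5]{RY}. It belongs to $L^2_{\F^0}$ by Jensen's inequality.

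States take values in $\R^n$ and controls in $\R^d$. The following data, of compatible dimensions, are fixed throughout:
\[
A,F,B,Q,S,R\in L^\infty_{\F^0},\qquad b,D,D^0,\zeta,\varpi\in L^2_{\F^0}.
\]
The $n\times n$ matrices $H$ and $Q_T$ are bounded, with $H$ being $\F^0_0$-measurable and $Q_T$ being $\F^0_T$-measurable. The matrices $Q_t$, $Q_T$ and $R_t$ are symmetric. The initial state $\xi$ is square integrable and $\F_0$-measurable.

\begin{problemMFT}
Over $u\in\U:=L^2_\F$, minimize
\begin{equation}\label{eq:J}
J(u)=\frac12\E\Big\{\int_0^T\big[e_t\tr Q_te_t+2e_t\tr S_tu_t+u_t\tr R_tu_t+2\zeta_t\tr e_t+2\varpi_t\tr u_t\big]dt+e_T\tr Q_Te_T\Big\},
\end{equation}
where $e_t:=x_t-H\E[x_t|\F^0_t]$ and $x\in\C_\F$ solves
\begin{equation}\label{eq:x}
dx_t=\big[A_tx_t+B_tu_t+F_t\E[x_t|\F^0_t]+b_t\big]dt+D_tdW_t+D^0_tdW^0_t,\qquad x_0=\xi.
\end{equation}
\end{problemMFT}

We do not assume that \eqref{eq:x} is well posed; this is part of Proposition~\ref{prop:state}.

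\begin{definition}[Admissible and Optimal Pairs]
In each problem of this paper, a control from the prescribed set and a corresponding state form an \emph{admissible pair}. The pair is \emph{optimal} if its control minimizes the cost, and the problem is \emph{solvable} if it has an optimal pair.
\end{definition}

\section{Decomposition Approach}\label{sec:decomposition}

The two auxiliary problems of \cite{HFG} are as follows.

\begin{problem}[Conditional Mean]\label{prob:1}
Over $v\in\bar\U:=L^2_{\F^0}$, minimize
\begin{equation}\label{eq:Jbar}
\bar J(v)=\frac12\E\Big\{\int_0^T\big[y_t\tr\bar Q_ty_t+2y_t\tr\bar S_tv_t+v_t\tr R_tv_t+2\bar\zeta_t\tr y_t+2\varpi_t\tr v_t\big]dt+y_T\tr\bar Q_Ty_T\Big\},
\end{equation}
where $\bar Q_t:=(I_n-H)\tr Q_t(I_n-H)$, $\bar S_t:=(I_n-H)\tr S_t$, $\bar\zeta_t:=(I_n-H)\tr\zeta_t$, and $y\in\C_{\F^0}$ solves
\begin{equation}\label{eq:y}
dy_t=\big[(A_t+F_t)y_t+B_tv_t+b_t\big]dt+D^0_tdW^0_t,\qquad y_0=\bar\xi.
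\end{equation}
\end{problem}

\begin{problem}[Fluctuation]\label{prob:2}
Over $\alpha\in\breve\U:=\{\alpha\in\U:\E[\alpha_t|\F^0_t]=0,\ dt\otimes d\mathbb{P}\text{-a.e.}\}$, minimize
\begin{equation}\label{eq:Jbreve}
\breve J(\alpha)=\frac12\E\Big\{\int_0^T\big[z_t\tr Q_tz_t+2z_t\tr S_t\alpha_t+\alpha_t\tr R_t\alpha_t\big]dt+z_T\tr Q_Tz_T\Big\},
\end{equation}
where $z\in\C_\F$ solves
\begin{equation}\label{eq:z}
dz_t=\big[A_tz_t+B_t\alpha_t\big]dt+D_tdW_t,\qquad z_0=\breve\xi.
\end{equation}
\end{problem}

\begin{assumption}[Initial Conditions]\label{ass:init}
$\bar\xi=\E[\xi]$ and $\breve\xi=\xi-\E[\xi]$.
\end{assumption}

Every $u\in\U$ can be written in exactly one way as
\begin{equation}\label{eq:u}
u=v+\alpha,\qquad v\in\bar\U,\quad\alpha\in\breve\U,
\end{equation}
namely with $v_t=\E[u_t|\F^0_t]$. Conversely, every such sum lies in $\U$.

\subsection{Well-posedness}

Write $\E^0[Z]:=\E[Z|\F^0_T]$, and call a random vector $Z$ \emph{centered} if $\E^0[Z]=0$.

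\begin{lemma}[Standard Facts]\label{lem:standard}
Under Assumption~\ref{ass:init}:
\begin{itemize}
\item[(i)] $\E[Z|\F^0_t]=\E^0[Z]$ for every integrable $\F_t$-measurable $Z$;
\item[(ii)] $\breve\xi+\int_0^tD_sdW_s$ is centered for every $t\in[0,T]$;
\item[(iii)] for $v\in\bar\U$ and $\alpha\in\breve\U$, equations \eqref{eq:y} and \eqref{eq:z} have unique solutions $y\in\C_{\F^0}$ and $z\in\C_\F$.
\end{itemize}
\end{lemma}

The proof is in \ref{app:standard}. By (i), we may replace $\E[\,\cdot\,|\F^0_t]$ by $\E^0$ in the problems above. In particular, if $\alpha\in\breve\U$, then $\alpha_t$ is centered for almost every $t$.

\begin{proposition}[State Decomposition]\label{prop:state}
Let Assumption~\ref{ass:init} hold, and let $(y,v)$ and $(z,\alpha)$ be admissible for Problems~\ref{prob:1} and~\ref{prob:2}. Then $z_t$ is centered for every $t$, and $x=y+z$ is the unique solution in $\C_\F$ of \eqref{eq:x} with $u=v+\alpha$. In particular, $\E[x_t|\F^0_t]=y_t$ almost surely for every $t$.
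\end{proposition}

\begin{proof}
For $K=0$ or $K=F$, consider the following equation for $w\in\C_\F$:
\begin{equation}\label{eq:w}
w_t=\breve\xi+\int_0^tD_sdW_s+\int_0^t\big(A_sw_s+K_s\E^0[w_s]+B_s\alpha_s\big)ds.
\end{equation}
For $K=0$ this is \eqref{eq:z}. For $K=F$ it is \eqref{eq:x} minus \eqref{eq:y}: since $\E^0[y_s]=y_s$, a process $x\in\C_\F$ solves \eqref{eq:x} if and only if $w=x-y$ solves \eqref{eq:w}.

Let $w$ solve \eqref{eq:w} for either choice of $K$, and put $m_t:=\E^0[w_t]$. Apply $\E^0$ to \eqref{eq:w}. The matrices $A_s,K_s,B_s$ are $\F^0_T$-measurable and $\alpha_s$ is centered for almost every $s$, so Lemma~\ref{lem:standard}(ii) and Fubini's theorem give
\[
m_t=\int_0^t(A_s+K_s)m_s\,ds,\qquad\text{hence}\qquad \E|m_t|\le c\int_0^t\E|m_s|\,ds,
\]
where $c$ bounds $|A+K|$. As $\E|m_t|\le\E\sup_s|w_s|<\infty$, Gronwall's inequality yields $m_t=0$ almost surely for every $t$.

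Thus the term $K_s\E^0[w_s]$ vanishes along every solution, and a solution for one choice of $K$ is a solution for the other. For $K=0$, the only solution is $z$. Therefore $z_t$ is centered, and $x$ solves \eqref{eq:x} if and only if $x-y=z$.
\end{proof}

\begin{remark}
No converse has to be proved. By \eqref{eq:u}, every control is of the form $v+\alpha$, so Proposition~\ref{prop:state} already describes all admissible pairs of Problem MFT. It also provides a continuous version of $\E[x_t|\F^0_t]$, namely $y$, which is the one meant below.
\end{remark}

\subsection{Solvability}

\begin{theorem}[Solvability; {\cite[Theorem~1]{HFG}}]\label{thm:main}
Let the data be as in Section~\ref{sec:formulation}, and let Assumption~\ref{ass:init} hold. Problem MFT is solvable exactly when Problems~\ref{prob:1} and~\ref{prob:2} are both solvable. More precisely:
\begin{itemize}
\item[(a)] optimal pairs $(y^*,v^*)$ of Problem~\ref{prob:1} and $(z^*,\alpha^*)$ of Problem~\ref{prob:2} add up to an optimal pair $(y^*+z^*,v^*+\alpha^*)$ of Problem MFT;
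\item[(b)] for any optimal pair $(x^*,u^*)$ of Problem MFT, set $y^*_t:=\E[x^*_t|\F^0_t]$ and $v^*_t:=\E[u^*_t|\F^0_t]$. Then $(y^*,v^*)$ is optimal for Problem~\ref{prob:1}, and $(x^*-y^*,u^*-v^*)$ is optimal for Problem~\ref{prob:2}.
\end{itemize}
\end{theorem}

\begin{proof}
Write $u=v+\alpha$ as in \eqref{eq:u}, and let $y,z$ be the states of $v,\alpha$. By Proposition~\ref{prop:state}, $e_t=(I_n-H)y_t+z_t$. Set
\[
Y_t:=\begin{pmatrix}(I_n-H)y_t\\ v_t\end{pmatrix},\qquad
Z_t:=\begin{pmatrix}z_t\\ \alpha_t\end{pmatrix},\qquad
M_t:=\begin{pmatrix}Q_t&S_t\\ S_t\tr&R_t\end{pmatrix},\qquad
\gamma_t:=\begin{pmatrix}\zeta_t\\ \varpi_t\end{pmatrix},
\]
and $f_t(X):=X\tr M_tX+2\gamma_t\tr X$. Expanding the square gives
\begin{equation}\label{eq:square}
f_t(Y_t+Z_t)=f_t(Y_t)+Z_t\tr M_tZ_t+2(M_tY_t+\gamma_t)\tr Z_t.
\end{equation}
The left side is the integrand of $J(u)$, and the first two terms on the right are the integrands of $\bar J(v)$ and $\breve J(\alpha)$. Every term is $dt\otimes d\mathbb{P}$-integrable, because $M$ is bounded and $Y,Z,\gamma\in L^2_\F$. The last term has expectation zero for almost every $t$, because $M_tY_t+\gamma_t$ is $\F^0_T$-measurable and $Z_t$ is centered. The terminal cost splits by the same identity, with $Q_T$, $0$, $(I_n-H)y_T$, $z_T$ in place of $M_t$, $\gamma_t$, $Y_t$, $Z_t$. Hence
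\begin{equation}\label{eq:split}
J(v+\alpha)=\bar J(v)+\breve J(\alpha)\qquad\text{for all }(v,\alpha)\in\bar\U\times\breve\U,
\end{equation}
and all three costs are finite.

By \eqref{eq:u} and \eqref{eq:split}, $v^*+\alpha^*$ minimizes $J$ if and only if $v^*$ minimizes $\bar J$ and $\alpha^*$ minimizes $\breve J$: add the two inequalities for one direction, and vary one argument at a time for the other. By Proposition~\ref{prop:state}, the corresponding states satisfy $x^*=y^*+z^*$ and $\E[x^*_t|\F^0_t]=y^*_t$. This proves (a) and (b), and with them the equivalence of solvability.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For additive noise and coefficients adapted to the common noise, the decomposition theorem follows from two short computations. Equation \eqref{eq:w} shows that the mean-field term disappears once the first auxiliary state has been subtracted, and identity \eqref{eq:square} splits the cost. The well-posedness of the McKean-Vlasov equation comes out of the first computation and is not needed as an input. The forward-backward and feedback descriptions of the optimal control, which \cite{HFG} derives from the theorem under additional positivity conditions, are not revisited here.

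\appendix

\section{Proof of Lemma~\ref{lem:standard}}\label{app:standard}

These facts are well known, and they also underlie the proof in \cite{HFG}. For (i) and (ii), compare \cite[Section~2]{MWY}.

\medskip\noindent
(i) Let $G\in\F^0_t$ and $G'\in\sigma(W^0_r-W^0_t:t\le r\le T)$. Since $G'$ is independent of $\F_t$,
\[
\E[Z\mathbf{1}_{G\cap G'}]=\E[Z\mathbf{1}_G]\,\mathbb{P}(G')=\E\big[\E[Z|\F^0_t]\mathbf{1}_{G\cap G'}\big].
\]
The sets $G\cap G'$ form a $\pi$-system that contains $\Omega$ and generates $\F^0_T$, which proves the claim.

\medskip\noindent
(ii) Since $\F^0_0$ is trivial, (i) gives $\E^0[\xi]=\E[\xi]$, so $\breve\xi$ is centered. If $D$ is a bounded $\F^0$-adapted step process, then $\int_0^tD_sdW_s$ is a finite sum of terms $D_r(W_{r'}-W_r)$. Each term is centered, because $D_r$ is $\F^0_T$-measurable and $W$ is independent of $\F^0_T$. Such step processes are dense in $L^2_{\F^0}$, so the general case follows from It\^o's isometry and the $L^2$-continuity of $\E^0$.

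\medskip\noindent
(iii) Each equation has the form $X=g+VX$, where $(VX)_t:=\int_0^tN_sX_s\,ds$. Here $(\G,N)=(\F^0,A+F)$ for \eqref{eq:y} and $(\G,N)=(\F,A)$ for \eqref{eq:z}, and $g\in\C_\G$ by the Cauchy-Schwarz and Doob inequalities. If $|N|\le c$, then $V^k$ has norm at most $(cT)^k/k!$ on $\C_\G$. Hence $I-V$ is invertible on $\C_\G$, with inverse $\sum_{k\ge0}V^k$. \qed

\end{document}
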